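# Existence of well-specified kernels for conditional expectation operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition operator $P$ of a stationary Markov chain can be approximated by Hilbert–Schmidt operators on any universal reproducing kernel Hilbert space. The kernel is called well-specified when $P$ is itself such an operator. We characterize the chains for which *some* universal kernel is well-specified, and we compute the infimum of the Hilbert–Schmidt norm over all kernels. No reversibility, mixing or transition density is assumed, and the result also holds within the classes of bounded kernels and of $C_0$-kernels. As an application, we find a sharp threshold for linear autoregressions. If the coefficient matrix has spectral radius $r$ and the noise density decays like $|x|^{-c\log\log|x|}$, a well-specified kernel exists exactly when $c\log(1/r)>1$. For Student noise no kernel is well-specified, and for Gaussian noise no bounded kernel is.

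## 1. Introduction

Let $E$ be a second countable locally compact Hausdorff space with Borel field $\mathcal F_E$. Let $X,Y$ be consecutive states of a stationary Markov chain on $E$ with marginal law $\pi$ and Markov kernel $p$. The conditional expectation operator
$$[Pf](x)=\mathbb E[f(Y)\mid X=x]=\int_E f(y)\,p(x,\mathrm dy)$$
is a contraction on $L^2(\pi)$.

Let $\mathscr H$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$ and feature map $\varphi$, densely embedded in $L^2(\pi)$. Mollenhauer and Koltai [MK] prove that $\|A-P\|_{\mathscr H\to L^2(\pi)}$ can be made arbitrarily small with $A$ in the Hilbert–Schmidt class $S_2(\mathscr H)$. In their *well-specified case* the error can be made zero. The conditional mean embedding $F_p=\mathbb E[\varphi(Y)\mid X=\cdot\,]$ then equals $A^*\varphi(\cdot)$, and its norm in the vector-valued hypothesis space is $\|A\|_{S_2}$.

### Scope of this work

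Misspecification is usually attributed to an unsuitable kernel. We ask whether a better kernel can always remove it.

> For which chains is there a universal kernel that is well-specified, and how small can $\|A\|_{S_2}$ be made?

As in [MK], the same kernel is used for $X$ and $Y$, which is what allows $A$ to be iterated and to have eigenvalues. We answer both parts of the question in terms of $P$ alone. A negative answer for a chain applies to every way of designing or learning a universal kernel.

**Example 1.1 (Autoregression).** Let $Y=aX+\xi$ on $\mathbb R$ with $0<|a|<1$. For Gaussian noise, a well-specified kernel can be built from Hermite polynomials. We show that one exists for much rougher noise, including every law with log-normal tails. For Student noise none exists, however many degrees of freedom it has. The transition lies between polynomial and log-normal tails, and its position depends on $a$.

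### Structure of this paper

Section 2 discusses earlier work and Section 3 states the results. Section 4 fixes the assumptions. We prove the characterization in Section 5, treat normal operators and time-reversed deterministic systems in Section 6, and turn to autoregressions in Section 7. Section 8 lists remaining questions. One estimate for compact operators is proved in the appendix.

## 2. Related work

The condition $P\mathscr H\subset\mathscr H$ underlies the conditional mean embedding of Song et al. [SHSF], and its restrictiveness is examined in [KSS]. The Hilbert–Schmidt version appears in the regression approach [GLB, MK] and in Koopman operator regression [KNM]. Li et al. [LMMG] place it at the point $\beta=1$ of a scale of source conditions. In these works the kernel is fixed and the condition is a hypothesis.

Two recent papers are closest to our question. Colbrook et al. [CMP, Theorems 3.18 and 4.17] characterize invariance and compactness of $P$ on a *given* RKHS. Hamzi et al. [HDHV] show that stationary deterministic dynamics has no infinite-dimensional compact lift with injective inclusion (Proposition 18). They also construct a well-specified kernel for reversible diffusions on the circle (Theorem 5), and exhibit one kernel for which the Ornstein–Uhlenbeck operator is bounded but not compact (Proposition 24). To our knowledge, no criterion for the existence of a well-specified kernel, formula for the minimal norm, or tail threshold has been given before.

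Several of our tools come from classical operator theory.

- Krein [Kr] and Lax [La] showed that compactness passes from a stronger norm to a weaker Hilbert norm in which the operator is symmetric. Lemma 6.1 is a version of this principle, so the reversible case is close to known results.
- Weighting an orbit by its decay rate to produce a compact weighted shift is an idea of Foiaş and Pearcy [FP] for quasinilpotent operators.
- Operators almost annihilated by monic polynomials were studied by Halmos [Ha] and Nevanlinna [Ne]. Lemma 4.1 is an estimate of this kind, proved by the usual determinant method. For quasinilpotent operators a sharper bound is due to Dostanić; see [GB].

## 3. Main results

Let $\mathfrak h_2(P)$ be the infimum of $\|A\|^2_{S_2(\mathscr H)}$ over all $L^2$-universal kernels with $\mathbb E\,k(X,X)<\infty$ and all $A$ with $\|A-P\|_{\mathscr H\to L^2(\pi)}=0$. Thus a well-specified kernel exists if and only if $\mathfrak h_2(P)<\infty$. The corresponding infima over bounded kernels and over $C_0$-universal kernels are denoted by $\mathfrak h_\infty(P)$ and $\mathfrak h_0(P)$. Details are in Section 4.2. Function spaces are complexified whenever complex scalars occur.

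The criterion has two ingredients. For a complex sequence $\zeta\in\ell^2$ put
$$q_n(z)=\prod_{j=1}^n(z-\zeta_j),\qquad R_n(f)=\sup_{l\ge n}\|q_l(P)f\|^{1/l},\qquad D(\zeta)=\Big\{f:\sum_{n\ge1}R_n(f)^2<\infty\Big\}.\tag{3.1}$$
So $D(\zeta)$ consists of the observables whose forecasts $f,Pf,P^2f,\dots$ obey the linear recursions with roots $\zeta_1,\dots,\zeta_n$ up to a superexponentially small error.

For $z\ne0$, let $m(z)$ be the least dimension of a finite-dimensional $P$-invariant subspace $V$ such that
$$P-z\text{ is nilpotent on }V\qquad\text{and}\qquad V+\operatorname{ran}(P-z)\text{ is dense.}\tag{3.2}$$
For real $z$ we require $V$ to be closed under complex conjugation. If there is no such $V$, then $m(z)=\infty$.

**Theorem 3.1 (Existence and minimal norm).** *A well-specified kernel exists if and only if*

1. *$D(\zeta)$ is dense in $L^2(\pi)$ for some $\zeta\in\ell^2$, and*
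2. *$\sum_{z\neq0}m(z)|z|^2<\infty$.*

*In this case*
$$\mathfrak h_2(P)=\sum_{z\ne0}m(z)\,|z|^2 .$$

The same statement holds for $\mathfrak h_\infty$ and $\mathfrak h_0$ after a change of norms; see Section 5.

**Remark 3.2.** We have $m(z)=0$ unless $\bar z$ is an eigenvalue of $P^*$. At an isolated eigenvalue of finite algebraic multiplicity, $m(z)$ is that multiplicity. Neither condition of the theorem implies the other. On an atomless space, the identity satisfies only the first. The Koopman operator of an invertible mixing map satisfies only the second, by the next theorem.

Let $J:\mathscr H\to L^2(\pi)$ be the inclusion and $K=JJ^*$. The *source condition of order $\beta$* from [LMMG] states that $PJ=K^{\beta/2}T$ for some Hilbert–Schmidt operator $T:\mathscr H\to L^2(\pi)$. The well-specified case is the first point of this scale at which the chain matters.

**Theorem 3.3 (Source conditions).**

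1. *For every stationary chain there is a bounded universal kernel that satisfies the source conditions of all orders $0<\beta<1$.*
2. *Let $P$ be normal and $\beta\ge1$. Some universal kernel satisfies the source condition of order $\beta$ if and only if $P$ is in the Schatten class $S_{2/\beta}(L^2(\pi))$. Moreover,*
$$\mathfrak h_2(P)=\|P\|_{S_2(L^2(\pi))}^2=1+\chi^2\big(\mathcal L(X,Y)\,\|\,\pi\otimes\pi\big).$$

For example, no kernel is well-specified for a Metropolis chain with an atomless target and a positive rejection rate. Without normality, even compactness of $P$ on $L^2(\pi)$ is unnecessary.

**Theorem 3.4 (Backward chains).**

1. *Let $X=S(Y)$ for a measurable map $S$ preserving $\pi$, and let $\mathcal T=\bigcap_nS^{-n}\mathcal F_E$. Then $\mathfrak h_2(P)=\mathfrak h_\infty(P)=\dim L^2(\mathcal T,\pi)$.*
2. *Let $E=\Sigma^{\mathbb N}$ with $\Sigma$ finite, and $Pf(x)=\sum_{a\in\Sigma}g(ax)f(ax)$ with $g>0$ continuous and $P1=1$. If $P^nf$ converges uniformly to a constant for every $f\in C(E)$, then $\mathfrak h_0(P)=1$. Otherwise $\mathfrak h_0(P)=\infty$.*

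Thus the time reversal of every exact map has a well-specified bounded kernel, regardless of its mixing rate. In part 2, the first alternative holds when $\log g$ has summable variations [Wa]. The second holds when there is more than one invariant measure, as in [BK].

Our main application concerns $Y=MX+\xi$ on $\mathbb R^d$, with $\xi$ independent of $X$ and $\mathbb E\log^+|\xi|<\infty$. The matrix $M$ has eigenvalues $\mu_1,\dots,\mu_d$ and spectral radius $r\in(0,1)$. Put $\omega(t)=\log(e+t)\log\log(e+t)$. When $\xi$ has a positive density $\rho$, put
$$W(x)=\int\frac{\rho(y-x)^2}{\rho(y)}\,\mathrm dy .$$

**Theorem 3.5 (Tail threshold for autoregressions).**

1. *If $\sum_{N\ge1}r^{2N}\log^+\mathbb E|\xi|^{2N}<\infty$, then $\mathfrak h_2(P)\le\prod_i(1-|\mu_i|^2)^{-1}$. No density is required.*
2. *If $W(x)\le C\exp\big(\omega(|x|)/\log(1/r)\big)$ for all $x$, then $\mathfrak h_2(P)=\infty$.*
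3. *If $\rho(x)\asymp e^{-c\,\omega(|x|)}$ with $c>0$, a well-specified kernel exists if and only if $c\log(1/r)>1$.*
4. *If $W$ is finite everywhere, then $\mathfrak h_\infty(P)=\infty$.*

Part 2 covers all Student laws, for which $W$ grows polynomially. Part 4 covers nondegenerate Gaussian noise. In particular, the two common hypotheses of a bounded universal kernel and a well-specified model are incompatible for the Ornstein–Uhlenbeck process.

## 4. Preliminaries and assumptions

### 4.1. Hilbert space operators

We use the following facts from [GK]. Let $A$ be compact on a Hilbert space $H$, with singular values $s_j$. List its nonzero eigenvalues $\zeta_j$ by nonincreasing modulus and with algebraic multiplicity, appending zeros if the list is finite. Weyl's inequality states that
$$\sum_{j\le n}|\zeta_j|^q\le\sum_{j\le n}s_j^q\qquad(q>0,\ n\ge1).$$

For $z\ne0$, the root space $H_z$ is finite-dimensional and $H=H_z+\operatorname{ran}(A-z)$. For $\varepsilon>0$ there is an invariant Riesz decomposition $H=H_{\ge\varepsilon}\oplus H_{<\varepsilon}$. The first summand is the finite-dimensional sum of the $H_z$ with $|z|\ge\varepsilon$. On the second, $A$ has spectral radius less than $\varepsilon$.

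**Lemma 4.1 (Approximate Cayley–Hamilton identity).** *With $\gamma_n=\frac1n\sum_{j\le n}s_j$,*
$$\Big\|\prod_{j\le n}(A-\zeta_j)\Big\|\le(300\,\gamma_n)^n .$$

The proof is in the appendix.

### 4.2. Assumptions on $\mathscr H$

All kernels are real and measurable, with separable RKHS. We treat three classes at once by attaching a pair of Banach spaces $B\subset L$ to each.

| Infimum | Condition on the kernel | $B$ | $L$ |
|---|---|---|---|
| $\mathfrak h_2$ | $\mathbb E\,k(X,X)<\infty$ | $L^2(\pi)$ | $L^2(\pi)$ |
| $\mathfrak h_\infty$ | $\sup_xk(x,x)<\infty$ | $L^\infty(\pi)$ | $L^2(\pi)$ |
| $\mathfrak h_0$ | $\mathscr H\subset C_0(E)$ | $C_0(E)$ | $C_0(E)$ |

In the third class we fix $p$ and assume $PC_0(E)\subset C_0(E)$. This is necessary for a dense subspace of $C_0(E)$ to be invariant. The measure $\pi$ plays no role in that class.

In each case $L$ is separable, $P$ is a contraction on $B$ and on $L$, and the inclusion $J:\mathscr H\to B$ is bounded. A kernel of the class is *universal* if $J\mathscr H$ is dense in $L$. An operator $A$ on $\mathscr H$ *represents* $P$ if $JA=PJ$. We do not assume that $J$ is injective.

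We write $\mathfrak h(P)$ for the infimum of $\|A\|_{S_2}^2$ over universal kernels of the class and representing operators, with $\inf\emptyset=\infty$. In (3.1) we take $f\in B$ and the norm of $B$. In (3.2) we take $V\subset B$, and range and density refer to $L$. The set $D(\zeta)$ is a linear space, because $R_n(f+g)\le R_n(f)+R_n(g)$ and $R_n(cf)\le\max(1,|c|)R_n(f)$.

**Remark 4.2 (Versions).** In the first two classes, $JA=PJ$ is condition (iii), the weakest condition, in the corollary on the well-specified case in [MK]. The kernels built in Section 5 satisfy the pointwise conditions (i) and (ii) of that corollary for a suitable version of $p$. Hence $\mathfrak h(P)$ does not depend on which definition is used.

### 4.3. Kernels from features

Let $(v_i)$ be countably many real functions with $\sum_iv_i(x)^2<\infty$ for every $x$, and let $k(x,x')=\sum_iv_i(x)v_i(x')$. Then $Uc=\sum_ic_iv_i$ maps $\ell^2$ onto the RKHS of $k$, and $UU^*=\mathrm{Id}$ [SC, Theorem 4.21].

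## 5. Existence of well-specified kernels

### 5.1. Blocks of features

A *block* is a countable family $(v_i)$ in $B$ with $\sum_i\|v_i\|_B^2<\infty$, together with relations
$$Pv_i=\sum_ja_{ji}v_j,$$
each having finitely many terms. Its *cost* is $\sum_{i,j}|a_{ji}|^2$. It is *real* if all $v_i$ and $a_{ji}$ are real.

The real and imaginary parts of a block form a real block of twice the cost. Multiplying all members of a block by one positive constant leaves the cost unchanged. After such rescalings, the disjoint union of countably many blocks is therefore a block, and the costs add.

**Lemma 5.1.** *If a real block spans a dense subspace of $L$, then $\mathfrak h(P)$ is at most its cost.*

*Proof.* Assume the cost is finite. In the first two classes we begin by fixing versions. Choose Borel representatives of the $v_i$, bounded by $\|v_i\|_\infty$ in the second class. Let $E_0$ be the set of $x$ at which $\sum_iv_i(x)^2$ and $\int\sum_iv_i(y)^2p(x,\mathrm dy)$ are finite and all relations hold. Put
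$$E_{n+1}=\{x\in E_n:p(x,E_n)=1\},\qquad E_*=\bigcap_nE_n .$$
By stationarity $\pi(E_*)=1$, and $p(x,E_*)=1$ for $x\in E_*$. Outside $E_*$ set $v_i=0$ and $p(x,\cdot)=\delta_x$. The properties defining $E_0$ now hold at every point. In the third class they hold everywhere from the start.

The kernel of Section 4.3 belongs to the class and is universal. Dominated convergence gives $PUc=Uac$ pointwise for $c\in\ell^2$. So $A=UaU^*$ satisfies $Af=Pf$ pointwise for $f\in\mathscr H$, and $\|A\|_{S_2}\le\|a\|_{S_2}$. ∎

Infinitely many blocks may be needed to span $L$, so we cannot pay $\|\zeta\|_{\ell^2}^2$ for each. The next lemma removes the cost of the leading roots. Write $q_N^\circ$ for $q_N$ with the factors belonging to zero roots deleted.

**Lemma 5.2.** *Let $g\in D(\zeta)$, $N\ge1$ and $\delta>0$. Then $q_N^\circ(P)g$ is a member of a block of cost at most $\sum_{j>N}|\zeta_j|^2+\delta$.*

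*Proof.* Put $\zeta_j'=0$ for $j\le N$ and $\zeta_j'=\zeta_j$ for $j>N$. Define $u_0=q_N^\circ(P)g$ and $u_n=(P-\zeta_n')u_{n-1}$. For $n\ge N$ we have $u_n=P^{\deg q_N^\circ}q_n(P)g$. Hence $\|u_n\|_B\le R_n^n$, where $R_n=R_n(g)$.

Set $b_j=2R_j+1/j$ for $j>N_1$. Choose $N_1\ge N$ so large, and then $b_1,\dots,b_{N_1}>0$ so small, that $\sum_jb_j^2\le\delta$. Let $v_n=u_n/(b_1\cdots b_n)$. Since $R_n$ is nonincreasing,
$$\|v_n\|_B\le\frac{(2R_1)^{N_1}}{b_1\cdots b_{N_1}}\,2^{-n}\qquad(n>N_1).$$
The relations $Pv_n=\zeta'_{n+1}v_n+b_{n+1}v_{n+1}$ make $(v_n)_{n\ge0}$ a block with the required cost. ∎

### 5.2. Proof of the characterization

**Theorem 3.1 (for all three classes).** *If $D(\zeta)$ is dense in $L$ for some $\zeta\in\ell^2$, then $\mathfrak h(P)=\sum_{z\ne0}m(z)|z|^2\in[0,\infty]$. Otherwise $\mathfrak h(P)=\infty$.*

*Proof. Lower bound.* Let $A\in S_2(\mathscr H)$ represent $P$ for a universal kernel, and let $\zeta\in\ell^2$ be its eigenvalue sequence. For $f\in\mathscr H$ we have $q_n(P)Jf=Jq_n(A)f$. The sequence $\gamma_n$ is nonincreasing, so Lemma 4.1 gives
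$$R_n(Jf)\le300\max(1,\|J\|\|f\|)\,\gamma_n .$$
By Hardy's inequality, $\sum_n\gamma_n^2\le4\|A\|_{S_2}^2$. Thus $D(\zeta)$ contains the dense space $J\mathscr H$.

For $z\neq0$ we have $J\mathscr H\subset J\mathscr H_z+\operatorname{ran}(P-z)$. So $V=J\mathscr H_z$ is admissible in (3.2), and $m(z)\le\dim\mathscr H_z$. Weyl's inequality gives $\sum_zm(z)|z|^2\le\|A\|_{S_2}^2$.

*Upper bound.* Suppose that $D(\zeta)$ is dense and the sum is finite. Fix $\varepsilon>0$. For each $z\ne0$ choose $V_z$ of dimension $m(z)$ as in (3.2), with $V_{\bar z}=\overline{V_z}$. Only countably many of these spaces are nonzero.

Take a basis of $V_z$ in which $P$ is triangular, and rescale it to make the off-diagonal entries small. This gives a block with cost arbitrarily close to $m(z)|z|^2$. For real $z$ the basis can be chosen real. For $\operatorname{Im}z>0$ we pass to real and imaginary parts, which doubles the cost and covers both $V_z$ and $V_{\bar z}$. Hence $V_*=\sum_zV_z$ is spanned by a real block of cost at most $\sum_zm(z)|z|^2+\varepsilon$.

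We claim that $V_*+q(P)L$ is dense for every polynomial $q$ with $q(0)\ne0$. This is clear for constants. If it holds for $q$ and $z\ne0$, then
$$V_*+(P-z)q(P)L\ \supset\ V_*+(P-z)\big(V_*+q(P)L\big).$$
The closure of the right-hand side contains the dense space $V_z+(P-z)L$. The claim follows by induction on the degree. In particular, $V_*+q_N^\circ(P)D(\zeta)$ is dense for every $N$.

Let $(h_l)_{l\ge1}$ run through a countable dense subset of $L$, taking each value infinitely often. Choose $N_l$ with $\sum_{j>N_l}|\zeta_j|^2<2^{-l}\varepsilon$. Then choose $g_l\in D(\zeta)$ with
$$\operatorname{dist}_L\big(h_l,\ V_*+q_{N_l}^\circ(P)g_l\big)<1/l .$$
By Lemma 5.2, $q_{N_l}^\circ(P)g_l$ lies in the complex span of a real block of cost at most $2^{1-l}\varepsilon$. The union of all our blocks spans a dense subspace and costs at most $\sum_zm(z)|z|^2+3\varepsilon$. Lemma 5.1 completes the proof. ∎

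### 5.3. An obstruction from entrance laws

To disprove condition 1 of the theorem, all sequences $\zeta$ must be excluded at once. We do this with functionals satisfying $\psi_{j+1}P=\psi_j$. The laws at times $-j$ of a chain started in the infinite past are an example.

**Proposition 5.3.** *Let $\zeta\in\ell^2$ and write*
$$\prod_{j\ge1}(1-\zeta_jw)e^{\zeta_jw}=\sum_{j\ge0}c_jw^j .$$
*Suppose that $\psi_0,\psi_1,\ldots\in B^*$ satisfy $\psi_{j+1}P=\psi_j$ and $\|\psi_j\|\le C^{j+1}\sqrt{j!}$. Then $\sum_jc_j\psi_j$ converges in $B^*$ and vanishes on $D(\zeta)$.*

*Proof.* Let $\Phi_n(w)=\sum_jc_{n,j}w^j$ be the product of the first $n$ factors. We have $|(1-u)e^u|\le e^{|u|^2/2}$, and any fixed number of factors has exponential type. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $|\Phi_n(w)|\le C_\varepsilon e^{\varepsilon|w|^2}$ for all $n$. Cauchy's estimate gives
$$|c_{n,j}|\le C_\varepsilon(2e\varepsilon/j)^{j/2}\qquad(j\ge1).$$
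Taking $\varepsilon$ small, dominated convergence shows that $\Lambda_n=\sum_jc_{n,j}\psi_j$ tends to $\sum_jc_j\psi_j$ in norm.

Write $q_n(z)=\sum_{i\le n}a_iz^{n-i}$ and $\sigma_n=\zeta_1+\dots+\zeta_n$. Then $\Phi_n(w)=e^{\sigma_nw}\sum_ia_iw^i$ and $\psi_{n+j}\,q_n(P)=\sum_ia_i\psi_{i+j}$. Therefore
$$\Lambda_n=\sum_{j\ge0}\frac{\sigma_n^j}{j!}\,\psi_{n+j}\,q_n(P).$$
We use the three elementary bounds
$$(n+j)!\le2^{n+j}n!\,j!,\qquad\sum_j\frac{x^j}{\sqrt{j!}}\le\sqrt2\,e^{x^2}\quad(x\ge0),\qquad|\sigma_n|^2\le n\|\zeta\|_{\ell^2}^2 .$$
They give $|\Lambda_nf|\le\big(C_1\sqrt n\,R_n(f)\big)^n$ with $C_1$ independent of $n$. For $f\in D(\zeta)$ the sequence $R_n(f)$ is nonincreasing and square summable, so $\sqrt n\,R_n(f)\to0$. Hence $\Lambda_nf\to0$. ∎

## 6. Normal operators and backward chains

**Lemma 6.1.** *Let $Q$ be a normal operator and $A$ a compact operator on Hilbert spaces. Suppose $JA=QJ$ for a bounded $J$ with dense range. Then $Q$ is compact and $\|Q\|_{S_q}\le\|A\|_{S_q}$ for every $q>0$.*

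*Proof.* Let $\Pi$ be the spectral projection of $Q$ for $\{|z|\ge\varepsilon\}$. For $f\in H_{<\varepsilon}$,
$$\varepsilon^n\|\Pi Jf\|\le\|Q^nJf\|=\|JA^nf\|=o(\varepsilon^n),$$
so $\Pi Jf=0$. By density, $\Pi J$ maps the finite-dimensional space $H_{\ge\varepsilon}$ onto $\operatorname{ran}\Pi$, and it intertwines $A$ with $Q$. Thus $Q$ is compact, and its nonzero eigenvalues occur among those of $A$, with multiplicity. Weyl's inequality finishes the proof. ∎

*Proof of Theorem 3.3.* For a universal kernel, the polar decomposition reads $J=K^{1/2}Z$ with $ZZ^*=\mathrm{Id}$.

(1) Take real Borel functions $f_j$ with $|f_j|\le1$ and dense span. The features $v_{j,n}=2^{-j-n}P^nf_j$, $n\ge0$, define a bounded universal kernel. Since $Pv_{j,n}=2v_{j,n+1}$, the formula $A=UaU^*$ gives a representing operator with $\|A\|\le2$. Since $\sum_{j,n}\|v_{j,n}\|^q<\infty$ for all $q>0$, the operators $J$ and $K$ lie in every $S_q$. Therefore $T=K^{(1-\beta)/2}ZA$ is Hilbert–Schmidt, and $PJ=K^{\beta/2}T$.

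(2) Suppose $PJ=K^{\beta/2}T$. Then $A=Z^*K^{(\beta-1)/2}T$ represents $P$. As $K$ is trace class, Hölder's inequality gives $A\in S_{2/\beta}$. Lemma 6.1 yields $P\in S_{2/\beta}$. It also yields $\mathfrak h_2(P)\ge\|P\|_{S_2}^2$.

Conversely, let $P\in S_{2/\beta}$, and take a real orthonormal basis with $|P|e_j=s_je_j$. Put $\kappa_j=s_j^{2/\beta}$ if $s_j>0$ and $\kappa_j=2^{-j}$ otherwise. The features $v_j=\sqrt{\kappa_j}\,e_j$, set to zero on the null set where $\sum_jv_j^2$ diverges, form an orthonormal basis of a universal RKHS with $Ke_j=\kappa_je_j$.

Since $P$ commutes with $|P|$, the vector $Tv_j=K^{-\beta/2}Pv_j$ has norm $s_j^{1/\beta}$. So $T$ is Hilbert–Schmidt. For $\beta=1$ we obtain $\|A\|_{S_2}=\|P\|_{S_2}$. Finally, $P$ is Hilbert–Schmidt exactly when $\mathcal L(X,Y)$ has a density in $L^2(\pi\otimes\pi)$, and $\|P\|_{S_2}$ is the norm of that density. ∎

*Proof of Theorem 3.4.* If $f\in B$ is real and $P^nf=0$, then $(\delta^{-j}P^jf)_{0\le j<n}$ is a real block of cost at most $n\delta^2$. So countably many such functions can be added to a block at arbitrarily small cost.

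(1) The operator $P$ is the adjoint of the isometry $f\mapsto f\circ S$. By the Wold decomposition, $L^2(\mathcal T,\pi)$ reduces $P$, and $P$ is unitary there. Lemma 6.1, applied to $\mathbb E[\,\cdot\mid\mathcal T]\,J$, gives $\mathfrak h_2(P)\ge\dim L^2(\mathcal T,\pi)$.

If this dimension is finite, a real orthonormal basis of $L^2(\mathcal T,\pi)$ consists of bounded functions. It forms a block whose cost is the dimension. For bounded $f$, the function $f-\mathbb E[f\mid S^{-n}\mathcal F_E]$ is bounded and lies in $\ker P^n$. It converges in $L^2(\pi)$ to $f-\mathbb E[f\mid\mathcal T]$. Lemma 5.1 now gives $\mathfrak h_\infty(P)\le\dim L^2(\mathcal T,\pi)$, and $\mathfrak h_2\le\mathfrak h_\infty$ always holds.

(2) Let $S$ be the shift. If $P^nf\to c$ uniformly, then $f-(P^nf)\circ S^n\in\ker P^n$ converges uniformly to $f-c$. The constant function is a block of cost one, so the first alternative gives $\mathfrak h_0(P)\le1$. An invariant probability measure annihilates $\operatorname{ran}(P-1)$, so $m(1)\ge1$ and equality holds.

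Conversely, let a compact $A$ represent $P$ for a universal kernel. Since $P$ is a contraction, $\mathscr H_{\ge1}$ is spanned by eigenfunctions $Ph=zh$ with $|z|=1$. Let $x$ maximize $|h|$. The number $z^nh(x)$ is an average, with positive weights, of the values $h(wx)$ over words $w$ of length $n$. Hence all these values equal $z^nh(x)$. By continuity $h(y)=\lim_nz^nh(x)$ for every $y$, so $h$ is constant. It follows that $P^nf$ converges uniformly to a constant for $f\in\mathscr H$, and by density for all $f\in C(E)$. ∎

## 7. Application: autoregressive processes

We prove Theorem 3.5. The stationary law $\pi$ is that of $\sum_{j\ge0}M^j\xi_j$, with independent copies $\xi_j$ of $\xi$. The functions $e_t(x)=e^{it\cdot x}$, $t\in\mathbb R^d$, span a dense subspace of $L^2(\pi)$.

### 7.1. Light tails

*Proof of part 1.* Let $\mathcal P_N$ be the space of polynomials of degree less than $N$. Its dimension is at most $N^d$. The operator $P$ preserves $\mathcal P_N$ and acts on leading homogeneous parts by composition with $M$. Its eigenvalues on $\mathcal P_N$ are therefore the monomials $\mu^\alpha$ with $|\alpha|<N$.

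List all $\mu^\alpha$ in order of increasing degree as $\eta_1,\eta_2,\dots$. Then $\sum_j|\eta_j|^2=\prod_i(1-|\mu_i|^2)^{-1}$. By the Cayley–Hamilton theorem, $\prod_{j\le l}(P-\eta_j)$ annihilates $\mathcal P_N$ whenever $l\ge N^d$.

Put $\theta_N=(\mathbb E|X|^{2N})^{1/2}$. The function $P^ne_t$ is $e^{it\cdot M^nx}$ times a constant of modulus at most one. Taylor's formula and $\|M^n\|\le C(n+1)^dr^n$ give
$$\operatorname{dist}_{L^2(\pi)}(P^ne_t,\mathcal P_N)\le\big(C_t(n+1)^dr^n\big)^N\theta_N,\tag{7.1}$$
where $C_t\ge1$ does not depend on $n$ or $N$.

*Condition 1.* Define $\zeta_{j^2}=\eta_j$, and $\zeta_n=0$ when $n$ is not a square. With $l=\lfloor\sqrt n\rfloor$ we have $q_n(z)=z^{n-l}\prod_{j\le l}(z-\eta_j)$. Put $n_N=N^{2d}+\log^+\theta_N$. For $n\ge n_N$ we have $l\ge N^d$, $lN\le n$ and $\theta_N^{1/n}\le e$. By (7.1),
$$\|q_n(P)e_t\|^{1/n}\le\Big(2^l\big(C_t(n+1)^dr^{n-l}\big)^N\theta_N\Big)^{1/n}\le C_t'\,r^N,$$
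with $C_t'$ independent of $n$ and $N$. Thus $R_n(e_t)\le C_t'r^N$ for $n\ge n_N$. Grouping each $n\ge n_1$ with the largest $N$ for which $n_N\le n$, we obtain
$$\sum_{n\ge n_1}R_n(e_t)^2\le C_t'^2\sum_Nr^{2N}n_{N+1}.$$
Minkowski's inequality gives $\log^+\theta_N\le CN+\frac12\log^+\mathbb E|\xi|^{2N}$, so the series converges. Hence every $e_t$ lies in $D(\zeta)$.

*Condition 2.* Fix $z\ne0$ and choose $N$ with $r^N<|z|$. Let $V$ be the image in $L^2(\pi)$ of the root space of $P|_{\mathcal P_N}$ at $z$. Suppose a bounded functional $\psi$ annihilates $V+\operatorname{ran}(P-z)$. Then it annihilates $\mathcal P_N$, and $\psi(P^ne_t)=z^n\psi(e_t)$. Letting $n\to\infty$ in (7.1) shows that $\psi(e_t)=0$ for all $t$, so $\psi=0$. Therefore $m(z)\le\#\{j:\eta_j=z\}$, and Theorem 3.1 gives the claim. ∎

### 7.2. Entrance from infinity

Assume that $W$ is finite everywhere, and put $\psi_x(f)=\mathbb Ef(X+x)$. Since $X$ and $MX+\xi$ have the same law,
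$$\psi_x(f)=\mathbb E\Big[f(MX+\xi)\,\frac{\rho(\xi-x)}{\rho(\xi)}\Big].$$
The Cauchy–Schwarz inequality and the identity $\psi_x(Pf)=\mathbb Ef(MX+\xi+Mx)$ give
$$\|\psi_x\|_{L^2(\pi)^*}\le W(x)^{1/2},\qquad\psi_xP=\psi_{Mx}.\tag{7.2}$$

Choose an eigenvector $v$ of $M$ with $\operatorname{Re}v\ne0$ whose eigenvalue $\mu$ has modulus $r$. The points $x_j=\operatorname{Re}(\mu^{-j}v)$ satisfy $Mx_{j+1}=x_j$ and $|x_j|\le|v|r^{-j}$. Also $x_j\ne x_0$ for $j\ge1$, since otherwise $M^jx_0=x_0$.

*Proof of part 2.* Suppose $D(\zeta)$ is dense for some $\zeta\in\ell^2$. Fix $u\in\mathbb R$. Since $\log(e+|ux_j|)\le j\log(1/r)+O(1)$, the hypothesis gives
$$\log W(ux_j)\le j\log j+O(j)\qquad(j\to\infty).$$
By (7.2), Proposition 5.3 applies to the functionals $\psi_{ux_j}$. Hence $\sum_jc_j\psi_{ux_j}=0$, where the coefficients $c_j$ are absolutely summable and do not depend on $u$. Evaluating at $e_t$ gives
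$$\mathbb E\big[e^{it\cdot X}\big]\sum_jc_je^{iut\cdot x_j}=0 .$$
The first factor is nonzero for small $t$, and $u$ is arbitrary. So the finite complex measure $\sum_jc_j\delta_{x_j}$ has vanishing Fourier transform. But its mass at $x_0$ is $c_0=1$. Thus no $D(\zeta)$ is dense, and $\mathfrak h_2(P)=\infty$ by Theorem 3.1. ∎

*Proof of part 3.* The function $\omega$ is increasing and concave with $\omega(0)=0$, hence subadditive. Therefore
$$\rho(y-x)\le Ce^{c\,\omega(|x|)}\rho(y),\tag{7.3}$$
and $W(x)\le Ce^{c\,\omega(|x|)}$. If $c\log(1/r)\le1$, part 2 applies.

For the other direction, polar coordinates and the substitution $s=\log(e+|x|)$ give
$$\mathbb E|\xi|^{2N}\le C\int_1^\infty e^{(2N+d)s-cs\log s}\,\mathrm ds\le C\exp\big(c\,e^{(2N+d+1)/c-1}\big).$$
In the last step we maximized $(2N+d+1)s-cs\log s$ over $s$. Hence $\log^+\mathbb E|\xi|^{2N}=O(e^{2N/c})$, and part 1 applies when $c\log(1/r)>1$. ∎

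*Proof of part 4.* Suppose a compact $A$ represents $P$ for a bounded universal kernel. Each $\psi_x$ is integration against a probability measure that is absolutely continuous with respect to $\pi$. For $f\in\mathscr H_{<1}$ and $u\in\mathbb R$ we therefore have
$$|\psi_{ux_0}(Jf)|=|\psi_{ux_n}(JA^nf)|\le\|JA^nf\|_{L^\infty(\pi)}\to0 .$$
So all $\psi_{ux_0}$ lie in the annihilator of $J\mathscr H_{<1}$ in $L^2(\pi)^*$. By universality this annihilator is finite-dimensional. However, distinct translates of a probability measure are linearly independent, as their Fourier transforms near the origin show. This is a contradiction. ∎

**Remark 7.1 (Time lag).** Observing the chain of part 3 every $\tau$ steps gives an autoregression with matrix $M^\tau$. Its noise density is a convolution of $\rho$ with a probability measure, so it still satisfies (7.3). By Minkowski's inequality its log-moments are still $O(e^{2N/c})$. A well-specified kernel for $P^\tau$ therefore exists exactly when $\tau c\log(1/r)>1$. For Student noise no lag suffices.

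## 8. Outlook

The kernels constructed here depend on $P$. The results decide whether a well-specified kernel exists, but they do not give a procedure for finding one from data. We leave three questions open.

1. Can a kernel that nearly attains $\mathfrak h(P)$ be learned from a trajectory?
2. For non-normal $P$, which source conditions of order $\beta>1$ are attainable?
3. Parts 1 and 2 of Theorem 3.5 meet on the family in part 3, but do not cover every noise law. What explicit condition on $\xi$ is necessary and sufficient in general?

## References

[BK] M. Bramson, S. Kalikow. Nonuniqueness in $g$-functions. *Israel J. Math.* 84, 1993.

[CMP] M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.

[FP] C. Foiaş, C. Pearcy. A model for quasinilpotent operators. *Michigan Math. J.* 21, 1974.

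[GB] A. Güven Sarıhan, O. F. Bandtlow. Quantitative spectral perturbation theory for compact operators on a Hilbert space. *Linear Algebra Appl.* 610, 2021.

[GK] I. C. Gohberg, M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS, 1969.

[GLB] S. Grünewälder, G. Lever, L. Baldassarre, S. Patterson, A. Gretton, M. Pontil. Conditional mean embeddings as regressors. *ICML*, 2012.

[Ha] P. R. Halmos. Capacity in Banach algebras. *Indiana Univ. Math. J.* 20, 1971.

[HDHV] B. Hamzi, K. Dingle, M. Hutter, U. Vaidya. Koopman and transfer operators on Kolmogorov RKHSs and Solomonoff Gaussian Hilbert spaces. *Entropy* 28, 1361, 2026. arXiv:2612.32348.

[KNM] V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, M. Pontil. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. *NeurIPS*, 2022.

[Kr] M. G. Krein. Compact linear operators on functional spaces with two norms (1947). English translation in *Integral Equations Operator Theory* 30, 1998.

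[KSS] I. Klebanov, I. Schuster, T. J. Sullivan. A rigorous theory of conditional mean embeddings. *SIAM J. Math. Data Sci.* 2, 2020.

[La] P. D. Lax. Symmetrizable linear transformations. *Comm. Pure Appl. Math.* 7, 1954.

[LMMG] Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.

[MK] M. Mollenhauer, P. Koltai. Nonparametric approximation of conditional expectation operators. arXiv:2012.12917.

[Ne] O. Nevanlinna. *Convergence of Iterations for Linear Equations.* Birkhäuser, 1993.

[SC] I. Steinwart, A. Christmann. *Support Vector Machines.* Springer, 2008.

[SHSF] L. Song, J. Huang, A. Smola, K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

[Wa] P. Walters. Ruelle's operator theorem and $g$-measures. *Trans. Amer. Math. Soc.* 214, 1975.

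## Appendix A. Proof of Lemma 4.1

We use two standard facts [GK, Chapters IV and V]. For a finite-rank operator $T$, both $|\det(1-T)|$ and $\|\det(1-T)(1-T)^{-1}\|$ are at most $e^{\|T\|_{S_1}}$. Where $1-wR$ is invertible, the perturbation determinant $\det[(1-wR)^{-1}(1-wA)]$ vanishes exactly at the reciprocals of the eigenvalues of $A$, with their algebraic multiplicities.

We may assume $A\ne0$ and rescale so that $\gamma_n=1/2$. Truncating the singular value decomposition gives $A=F+R$ with
$$\operatorname{rank}F\le n,\qquad\|F\|_{S_1}=n/2,\qquad\|R\|\le1/2 .$$
Put $T(w)=w(1-wR)^{-1}F$ and $\Delta(w)=\det(1-T(w))$. These are analytic for $|w|<2$, and $1-wA=(1-wR)(1-T(w))$. For $|w|\le1$ we have $\|T(w)\|_{S_1}\le n$, so
$$|\Delta(w)|\le e^n,\qquad\|\Delta(w)(1-wA)^{-1}\|\le2e^n .$$

By Weyl's inequality, $\sum_{j\le n}|\zeta_j|\le n/2$. The number $l$ of eigenvalues with $|\zeta_j|>1$ is thus less than $n$. Dividing out the zeros of $\Delta$ in the unit disc by Blaschke factors, we define
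$$G(w)=\Delta(w)\prod_{j\le l}\frac{\bar\zeta_j-w}{1-\zeta_jw}.$$
This function is analytic and zero-free in the open unit disc. It satisfies $|G|\le e^n$ by the maximum principle, and $|G(0)|\ge1$. Harnack's inequality for the nonnegative harmonic function $n-\log|G|$ gives $|G(w)|\ge e^{-2n}$ on $|w|=1/2$.

Now consider
$$\Psi(w)=\prod_{j\le n}(1-\zeta_jw)\,(1-wA)^{-1}=\frac{\Delta(w)(1-wA)^{-1}}{G(w)}\prod_{j\le l}(\bar\zeta_j-w)\prod_{l<j\le n}(1-\zeta_jw),$$
which is analytic in the unit disc. Each linear factor on the right has modulus at most $1+|\zeta_j|$, so their product is at most $e^{n/2}$. Hence $\|\Psi(w)\|\le2e^{7n/2}$ on $|w|=1/2$.

The $n$th Taylor coefficient of $\Psi$ is $\prod_{j\le n}(A-\zeta_j)$. By Cauchy's estimate its norm is at most
$$2^{n+1}e^{7n/2}\le150^n=(300\,\gamma_n)^n .\qquad∎$$
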